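# Reducing Apprenticeship Learning to Classifiers That Cannot Tell Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Syed and Schapire reduce apprenticeship learning to classification by training one classifier for each of the $H$ time steps of an episode. We ask how much value is lost if only $K$ classifiers are trained, on demonstrations pooled across time, and the expert is an arbitrary nonstationary policy. We prove that, if a clock decides which classifier acts, the best possible worst-case loss is $\Theta(H/\sqrt K)$, however the demonstrations are reweighted and the classifiers scheduled. We then prove that the loss falls to $\Theta(H/K)$ if one more classifier is trained to guess the time from the state. Both rates are attained by passive reductions that use no knowledge of the rewards or the dynamics, and neither rate depends on the number of states or actions.

## 1 Introduction

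In *apprenticeship learning* [1], an apprentice watches an expert act in a Markov Decision Process (MDP) and tries to do as well on an unknown reward function. Syed & Schapire [2] showed that this problem reduces to classification. For each time step, their apprentice learns a classifier that maps states to the expert's actions at that step.

A long episode therefore produces a great many learning problems, each of which sees one state from each demonstration. Since the dynamics and rewards do not change with time, it is tempting to pool the data. But the expert's behavior does change with time. Even an optimal expert must take account of the approaching deadline. A pooled classifier can thus have a large error rate however well it is trained, and guarantees in terms of that error rate then say nothing.

In this paper we ask how many classifiers the reduction really needs. We give two answers. First, suppose that each classifier is trained on some reweighting of the time steps, and that a possibly random schedule says which classifier acts when. This includes appending any coarse or noisy clock to the state. We show that $\Theta(1/\lambda^2)$ classifiers are necessary and sufficient to lose at most $\lambda$ per step over a long horizon. A simple random counter is optimal, even among schedules that keep perfect time. The lower bound is our main technical result.

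Second, we show that $\Theta(1/\lambda)$ classifiers are necessary and sufficient if the apprentice also learns to predict the time from the state. This may seem strange, since the apprentice already knows the time. What the extra classifier reveals is the time at which the *expert* would have been in the current state. So it is quadratically better to make coarse time a label than to make it an input.

## 2 Related Work

Existing analyses of passive imitation learn a separate rule for each time step [2, 3], assume that a known class contains the expert's policy [4], or charge for the entire error of the classifier [5], including any error caused by pooling. Lazzati *et al.* [6, Appendix C] show by example that a stationary policy can fail to reproduce a non-Markov expert over a finite horizon, and note that conditioning on the exact time would repair this. We know of no earlier bounds for reductions between these two extremes that charge only for the error of learning.

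The closest work is on planning with known rewards. Carr [7] and Bouchard *et al.* [8] replace a fixed horizon by $K$ phases of exponential length, whose total fluctuates by about $H/\sqrt K$. Our first upper bound adapts their idea to imitation. Aldous & Shepp [9] showed that no continuous-time Markov chain with $K$ transient states is a less variable timer. That argument does not apply to our schedules, which have unlimited memory. Chatterjee & Ibsen-Jensen [10] bound the memory of near-optimal finite-horizon policies, but their bounds grow with the number of states.

We borrow several tools. Lemma 1 is a form of the classical fact that a Markov policy can reproduce the occupation measure of any policy [11, 12]. Section 6 uses the Fejér–Korovkin kernel [13] and a null-space argument standard in approximation theory [14]. Randomly shifting a position encoding was proposed by Kiyono *et al.* [15] for a different purpose.

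## 3 Preliminaries

We work in an MDP with horizon $H$, countable state space, finite action space, initial distribution $\alpha$ and transition function $\theta(s,a,\cdot)$. The unknown reward function satisfies $0\le R(s)\le 1$. As in [2], neither $\theta$ nor $R$ depends on time. The value of a policy is $V(\pi)=E[\sum_{t=1}^H R(s_t)]$.

The expert policy $\pi^E$ may be stochastic, nonstationary, or even history-dependent. Let $D_t(s,a)$ be the probability that it takes action $a$ in state $s$ at time $t$. The *loss* of an apprentice policy $\pi^A$ is $V(\pi^E)-V(\pi^A)$, where $V(\pi^A)$ is averaged over all the apprentice's randomness.

Pooling makes labels noisy even when the expert is deterministic, so our classifiers output distributions over labels. If $q^*(\cdot\mid X)$ is the true distribution of the label given the input $X$, the *regret* of a classifier $q$ is
$$E\big[\mathrm{KL}\big(q^*(\cdot\mid X)\,\|\,q(\cdot\mid X)\big)\big].$$
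This is its log loss minus the best possible log loss.

In our examples, a *corridor* is a chain of states in which actions have no effect. By placing the initial state at a random point of a zero-reward corridor, we can arrange for a given state to be reached at a random time with any desired distribution. That state does not record the time of arrival.

## 4 Details and Justification of the Reductions

A *tagging rule* gives, for each time $t$, a distribution $w_k(t)$ over $K$ tags $k$. To form a training example, take a demonstration, choose $t$ uniformly from $\{1,\dots,H\}$, draw a tag, and forget $t$. The triple $(s,a,k)$ has distribution
$$\frac1H\sum_{t=1}^H D_t(s,a)\,w_k(t).$$
The *input reduction* learns to predict $a$ from $(s,k)$, which amounts to one classifier per tag. The *label reduction* learns to predict $(a,k)$ from $s$. Since $q(a,k\mid s)=q(k\mid s)\,q(a\mid s,k)$, this amounts to the same $K$ classifiers and one more. Our upper bounds use the following assumption.

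**Assumption 1.** *The classifier learned by the reduction has regret at most $\epsilon$.*

Some care is needed even when $\epsilon=0$. Suppose the tags are consecutive blocks of $L\ge2$ steps, and the expert waits in one state and leaves it at time $L$. The first classifier leaves with probability $1/L$ per step. With probability at least $1/4$, the apprentice is still waiting when the block ends, in a state for which no later classifier has any data.

Many repairs come to mind, such as overlapping blocks, smooth weights, random offsets, or different clocks for training and acting. The next definition covers all of these. For a *weighting* $\omega:\{1,\dots,H\}\to[0,\infty)$, the best classifier for the reweighted demonstrations is
$$\pi^\omega(a\mid s)\;\propto\;\sum_t\omega(t)D_t(s,a).$$
In a state of total weight zero every prediction is equally good. For definiteness we use the unweighted prediction there.

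A *$K$-schedule* is a random sequence of weightings $(\omega_1,\dots,\omega_H)$ of which at most $K$ are distinct. Its distribution may depend on $H$ and $K$ in any way, but not on the MDP or the expert. The apprentice draws the sequence and follows $\pi^{\omega_t}$ at time $t$.

## 5 Guarantee for Time as an Input

Our first theorem determines the best loss that a schedule can guarantee.

**Theorem 1.** *(a) For $2\le K\le H$, there is a tagging rule and a schedule for its $K$ classifiers such that, if Assumption 1 holds for the input reduction, then*
$$V(\pi^A)\ge V(\pi^E)-\frac{H}{\sqrt{K-1}}-H\sqrt{H\epsilon/2}.$$
*(b) There is an absolute constant $C_0$ such that, if $H\ge C_0K$, every $K$-schedule has loss at least $H/(C_0\sqrt K)$ for some finite MDP with two actions and some deterministic expert.*

Part (b) holds for perfectly trained classifiers. It restricts reductions, rather than policies designed with knowledge of the MDP. Its proof uses experts that need not be optimal, and we do not know whether the same bound holds for optimal experts.

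We begin with the tool behind both of our upper bounds. A *Markov clock* is a time-homogeneous Markov chain $c_1,c_2,\dots$ on a finite set, run independently of the MDP. For a triple $z=(s,a,c)$, define
$$x_t(z)=D_t(s,a)\Pr(c_t=c),\qquad x=\sum_{t=1}^H x_t,\qquad \pi(a\mid s,c)\propto x(s,a,c).$$
The *ideal apprentice* runs the clock and follows $\pi$. For the analysis we let it continue beyond time $H$. The next lemma says that it does the same things as the expert, but takes a random time to do them.

**Lemma 1.** *The ideal apprentice has a randomized stopping time $T$ such that the expected number of visits to each triple $z$ during steps $1,\dots,T$ is $x(z)$. Moreover $E[T]=H$, and $c_T$ has the same distribution as $c_H$.*

*Proof.* Stop after each visit to $z$ with probability $x_H(z)/x(z)$. Let $\nu$ be the distribution of the first triple, and let $\Gamma$ be the clock's transition matrix. Until they are stopped, triples move according to
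$$P(z,z')=\Big(1-\frac{x_H(z)}{x(z)}\Big)\,\theta(s,a,s')\,\Gamma(c,c')\,\pi(a'\mid s',c').$$
Summing the expert's one-step transitions over $t<H$ gives
$$\sum_{a'}x(s',a',c')=\alpha(s')\Pr(c_1=c')+\sum_z\big(x(z)-x_H(z)\big)\theta(s,a,s')\Gamma(c,c').$$
Hence the process stays in the support of $x$, and $x=\nu+xP$. The expected visit counts $y=\sum_{i\ge0}\nu P^i$ therefore satisfy $y\le x$ and $(x-y)P=x-y$.

From any triple in the support of $x$, the process can follow a possible continuation of the expert to its last step, so it stops within $H$ steps with positive probability. Thus $P^H$ strictly decreases the mass of every nonzero finite measure on this support, and $y=x$.

Summing over $z$ gives $E[T]=H$. The last triple has distribution $y\cdot x_H/x=x_H$, which gives the claim about $c_T$. $\square$

**Lemma 2.** *Suppose that $\pi^A$ runs the clock and follows $\hat\pi(a\mid s,c)$, and that the expectation of $\mathrm{KL}(\pi(\cdot\mid s,c)\,\|\,\hat\pi(\cdot\mid s,c))$ under $x/H$ is at most $\epsilon$. Then*
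$$V(\pi^A)\ge V(\pi^E)-E[(H-T)_+]-H\sqrt{H\epsilon/2},$$
*where the expectation refers to the ideal apprentice.*

*Proof.* By Lemma 1, the ideal apprentice's expected reward through time $T$ is $V(\pi^E)$. Its expected reward through time $\min(T,H)$ is smaller by at most $E[(T-H)_+]$, which equals $E[(H-T)_+]$ because $E[T]=H$.

Apply the same stopping rule to $\pi^A$, extended arbitrarily outside the support of $x$. By the chain rule and Lemma 1, the KL divergence between the two distributions of trajectories through time $\min(T,H)$ is at most $H\epsilon$. By Pinsker's inequality, their expected rewards differ by at most $H\sqrt{H\epsilon/2}$. Any further reward collected by $\pi^A$ is nonnegative. $\square$

*Proof of Theorem 1(a).* Let $Y_1=0$, and let $Y_t$ increase by one at each step with probability $\beta=(K-1)/(H-1)$. Use the clock $c_t=\min(Y_t,K-1)$ and the tagging rule $w_k(t)=\Pr(c_t=k)$. At time $t$ the apprentice follows classifier $c_t$. Since $c_T\le Y_T$,
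$$\beta(H-T)\le (K-1-c_T)+\big(Y_T-\beta(T-1)\big).$$
By Lemma 1, the first term is distributed as $(K-1-Y_H)_+$. Both $K-1-Y_H$ and $Y_T-\beta(T-1)$ have mean zero and variance $\beta(1-\beta)(H-1)\le K-1$, the latter by Wald's identities. So each has expected positive part at most $\frac12\sqrt{K-1}$. Therefore $E[(H-T)_+]\le\sqrt{K-1}/\beta\le H/\sqrt{K-1}$, and Lemma 2 applies. $\square$

For part (b), we build MDPs that ask the apprentice whether it is early or late. One test forces its answers to be accurate. Another forces them to change slowly over the episode. We then show that an apprentice that reuses a classifier cannot pass both.

Let $N=\lfloor H/10\rfloor$, and let $\sigma$ be an integer with $1\le\sigma\le N/3$, to be chosen later. A *position* is a number $j\in\mathbb Z+\frac12$ with $N<j<4N$. A *delay* is a number $d\in\mathbb Z+\frac12$ with $|d|<N$. An agent with delay $d$ reaches position $j$ at time $j+d$, which leaves at least $\lceil H/2\rceil$ further steps.

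Delays are drawn from $p(d)\propto\min(1,\sigma^2/d^2)$. The normalizing sum is at most $4\sigma$, so
$$p(d)\ge\frac{\min(1,\sigma^2/d^2)}{4\sigma}.\tag{1}$$
The actions are $\pm1$. When asked at position $j$ and time $t$, the expert answers $\operatorname{sgn}(t-j)=\operatorname{sgn}d$. If the state reveals only $j$, the mean answer of $\pi^\omega$ is
$$m_\omega(j)=\frac{\sum_d p(d)\,\omega(j+d)\operatorname{sgn}d}{\sum_d p(d)\,\omega(j+d)},$$
or $0$ if the denominator vanishes.

Fix a $K$-schedule, and put $X_t(d)=m_{\omega_t}(t-d)$ whenever $t-d$ is a position. For times $t$ in $I=\{2N+1,\dots,3N\}$ this is defined for every delay. Let
$$\|X\|=\sum_d p(d)|X(d)|,\qquad e_t=\sum_d\min\Big(\frac{|d|}{\sigma^2},\frac1{|d|}\Big)\big|X_t(d)-\operatorname{sgn}d\big|.$$
Let $\lambda H$ be the schedule's largest loss on the finitely many MDPs built in the next two lemmas. We write $C$ for absolute constants.

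**Lemma 3.** $\frac1N\sum_{t\in I}E[e_t]\le 48\lambda H/\sigma$.

*Proof.* Draw $j$ uniformly from the $3N$ positions and $d$ independently from $p$. A corridor brings the agent to state $j$ at time $t=j+d$. There, action $+1$ earns a total of $(H-j)/2$, spread evenly over the next $\lceil H/2\rceil$ steps. Action $-1$ earns $1/2$ at every later step, for a total of $(H-t)/2$.

The difference is $d/2$, so a wrong answer costs $|d|/2$. Given the schedule, the apprentice answers wrongly with probability $|X_t(d)-\operatorname{sgn}d|/2$. Keeping only the times in $I$ and using (1),
$$\lambda H\ge\frac1{12N}\sum_{t\in I}\sum_d p(d)\,|d|\,E\big|X_t(d)-\operatorname{sgn}d\big|\ge\frac{\sigma}{48N}\sum_{t\in I}E[e_t].\qquad\square$$

The second test asks the same question repeatedly. Each time, it shows the agent a noisy copy of its previous answer. The expert contradicts this hint with probability exactly $1/4$. We show that an apprentice whose opinion wavers contradicts it too often.

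**Lemma 4.** *For every integer $1\le r<N$,*
$$\frac1N\sum_{t:\ t,\,t+r\in I}E\|X_{t+r}-X_t\|\le C\big(\sqrt{r/N}+\lambda\big).$$

*Proof.* Fix positions $j_0<\dots<j_n$ spaced $r$ apart. Draw $d$ from $p$. A corridor brings the agent to position $j_0$ at time $j_0+d$, and the position then advances by one per step. At position $j_i$ the agent gives an answer $a_i$.

For $i\ge1$, the state at $j_i$ contains a hint $y_i=a_{i-1}\xi_i$, where the $\xi_i$ are independent signs with mean $1/2$. Define
$$\zeta_i=\tfrac12-a_iy_i,\qquad S_i=\zeta_1+\dots+\zeta_i.$$
Let $\tau$ be the first $i$ with $|S_i|>11\sqrt n$, or $n$ if there is none. The state stores only the position, the current hint, and the score $S$ accumulated so far, frozen at $\tau$. After the last answer, the agent earns $\frac12-S_\tau/(26\sqrt n)$ per step for $\lceil H/2\rceil$ steps. This lies in $[0,1]$ because $|S_\tau|\le13\sqrt n$. All other rewards are zero.

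For the expert $a_iy_i=\xi_i$, so $S_i$ is a martingale and $E[S_\tau]=0$. The apprentice must therefore satisfy
$$E[S_\tau]\le52\lambda\sqrt n.\tag{2}$$

*The apprentice's drift.* Condition on the schedule and on $d$, and write $m_i=X_{j_i+d}(d)$. The first answer has mean $m_0$. Under the expert, the stored score is independent of the pair consisting of the delay and the current hint. So by Bayes' rule, the apprentice's mean answer at $j_i$, given hint $y$, is
$$\frac{m_i+y/2}{1+m_iy/2}=(1-\kappa_i)m_i+2\kappa_iy,\qquad\text{where }\kappa_i=\frac{1-m_i^2}{4-m_i^2}\in[0,\tfrac14].$$
Let $\mathcal F_i$ be the history through answer $a_i$. Using $E[y_i\mid\mathcal F_{i-1}]=a_{i-1}/2$ and $1-4\kappa_i=(1-\kappa_i)m_i^2$, we get
$$
\begin{aligned}
E[a_i\mid\mathcal F_{i-1}]&=(1-\kappa_i)m_i+\kappa_ia_{i-1},\\
E[\zeta_i\mid\mathcal F_{i-1}]&=\tfrac12(1-\kappa_i)\,m_i\,(m_i-a_{i-1}).
\end{aligned}\tag{3}
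$$
Put $\mu_i=E[a_i]$, $\delta_i=\mu_i-\mu_{i-1}$ and $Q=\sum_{i=1}^n\delta_i^2$. By (3), $\delta_i=(1-\kappa_i)(m_i-\mu_{i-1})$. It follows that $m_i-\mu_i=\kappa_i\delta_i/(1-\kappa_i)$, which is a multiple of $\delta_i$ by a factor in $[0,\frac13]$. Since also $m_0=\mu_0$,
$$\sum_{i=1}^n|m_i-m_{i-1}|\le2\sum_{i=1}^n|\delta_i|\le2\sqrt{nQ}.\tag{4}$$
The same fact gives
$$E[\zeta_i]=\tfrac12m_i\delta_i\ge\tfrac12\mu_i\delta_i=\tfrac14\big(\mu_i^2-\mu_{i-1}^2+\delta_i^2\big).$$
So the means $B_i=E[S_i]$, with $B_0=0$, satisfy
$$B_n\ge\frac{Q-1}4,\qquad B_i\ge B_l-\frac14\quad\text{whenever }i\ge l.\tag{5}$$

*The effect of stopping.* Consider the mean-zero martingale $M_i=E[S_n\mid\mathcal F_i]-B_n$. For $k>i$, iterating (3) gives $|E[\zeta_k\mid\mathcal F_i]-E[\zeta_k]|\le4^{-(k-1-i)}$. Hence
$$|M_i-(S_i-B_i)|\le\tfrac43.\tag{6}$$
Thus $|M_0|\le\frac43$, the increments of $M$ are at most $5$ in absolute value, and $E[M_n^2]\le27n$. By Doob's inequality, $\max_i|M_i|\le8\sqrt n$ with probability at least $1/2$.

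Let $l$ be the first index with $B_l\ge\sqrt n$, or $n$ if there is none. On the event just described, (5) and (6) give $|S_i|\le11\sqrt n$ for all $i<l$. Then $\tau\ge l$, and (5) gives $B_\tau+\frac12\ge\min(\sqrt n,Q/4)$. Outside this event we still have $B_\tau+\frac12\ge0$. Since $E[M_\tau]=0$,
$$E[S_\tau]\ge E[B_\tau]-\tfrac43\ge\tfrac12\min(\sqrt n,Q/4)-2.$$
Because $Q\le4n$, this yields
$$\sqrt Q\le2+2\min(\sqrt n,Q/4)\le10+4E[S_\tau].$$

*Averaging.* Substitute this into (4), average over the schedule and $d$, and apply (2). The result is
$$\sum_d p(d)\sum_{i=1}^nE\big|X_{j_i+d}(d)-X_{j_{i-1}+d}(d)\big|\le20\sqrt n+416\lambda n.$$
The positions split into $r$ progressions of spacing $r$, each with $1\le n\le3N/r$. Sum the last inequality over these progressions. For each $d$, every pair $t,t+r\in I$ appears on the left, which proves the lemma. $\square$

The last lemma expresses the cost of reusing a classifier. An accurate classifier changes its answer near one particular position. If it is used again later, that position has not advanced with the time, so the answers have drifted.

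**Lemma 5.** *If $r\ge1$, $t,t+r\in I$ and $\omega_t=\omega_{t+r}$, then*
$$e_t+e_{t+r}+\frac\sigma r\|X_{t+r}-X_t\|\ge\frac1{72}.$$

*Proof.* We have $X_{t+r}(d)=X_t(d-r)$ whenever $d$ and $d-r$ are both delays.

Suppose $r\ge\sigma$. For $0<d<r$, the delays $d$ and $d-r$ have opposite signs, so the errors of $X_{t+r}(d)$ and $X_t(d-r)$ sum to $2$. Their weights in $e_{t+r}$ and $e_t$ are both at least $\min(d,r-d)/r^2$. Hence
$$e_t+e_{t+r}\ge\frac2{r^2}\sum_{0<d<r}\min(d,r-d)\ge\frac12.$$

Now suppose $r<\sigma$. Let $g=\lceil3\sigma/r\rceil$, so that $3\sigma\le gr<4\sigma$. Telescoping gives
$$\sum_{\sigma<d<2\sigma}\big(X_t(d)-X_t(d-gr)\big)=\sum_{i=0}^{g-1}\ \sum_{\sigma<d<2\sigma}(X_t-X_{t+r})(d-ir).$$
On the left, $d$ is positive, $d-gr$ is negative, and both have magnitude between $\sigma$ and $3\sigma$. So the left side is at least $2\sigma-3\sigma e_t$. By (1), every delay on the right has probability at least $1/(36\sigma)$. So the right side is at most $36\sigma g\|X_{t+r}-X_t\|$. Dividing by $\sigma$ gives $2\le3e_t+144(\sigma/r)\|X_{t+r}-X_t\|$. $\square$

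It remains to count how often classifiers must be reused.

*Proof of Theorem 1(b).* Let $L=\lfloor N/(2K)\rfloor$. For large $C_0$ we have $L\ge N/(4K)$. For $t\in I$, define
$$u_t=\sum_{t'\in I}\frac{\|X_t-X_{t'}\|}{\max(|t-t'|,L)^2}.$$
By Lemma 4,
$$\frac1N\sum_{t\in I}E[u_t]\le C\sum_{r\ge1}\frac{\sqrt{r/N}+\lambda}{\max(r,L)^2}\le C\Big(\frac1{\sqrt{LN}}+\frac\lambda L\Big)\le C\,\frac{\sqrt K+\lambda K}{H}.\tag{7}$$
If $t,t+r\in I$ and $r\ge L$, averaging the triangle inequality over intermediate times gives
$$\|X_{t+r}-X_t\|\le\frac1r\sum_{t'=t}^{t+r-1}\big(\|X_t-X_{t'}\|+\|X_{t'}-X_{t+r}\|\big)\le r\,(u_t+u_{t+r}).$$

Call $t\in I$ *quiet* if $e_t+\sigma u_t<1/144$. By the last inequality and Lemma 5, two quiet times with the same weighting are less than $L$ apart. There are at most $K$ weightings, so at most $KL\le N/2$ times are quiet. The average of $e_t+\sigma u_t$ over $I$ is therefore at least $1/288$ for every outcome of the schedule. Lemma 3 and (7) now give
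$$\frac1{288}\le\frac{48\lambda H}{\sigma}+\frac{C\sigma(\sqrt K+\lambda K)}{H}.$$

Take $\sigma=\lfloor\eta H/\sqrt K\rfloor$, where $\eta=\min(1/60,\,1/(1152C))$. For large $C_0$ we have $1\le\sigma\le N/3$ and $\sigma\ge\eta H/(2\sqrt K)$. If $\lambda\ge1/\sqrt K$ we are done. Otherwise the second term above is at most $2C\eta\le1/576$, so $\lambda H\ge\sigma/(48\cdot576)$. This proves the theorem. $\square$

## 6 Guarantee for Time as a Label

A schedule chooses a classifier without looking at the state. The label reduction can weight each classifier by the probability that the state carries its tag. The next theorem shows that this is enough to get past the lower bound of Theorem 1.

**Theorem 2.** *(a) For $1\le K\le H$, there is a tagging rule with at most $K$ tags and an apprentice such that, if Assumption 1 holds for the label reduction, then*
$$V(\pi^A)\ge V(\pi^E)-\frac{9H}{K}-H\sqrt{H\epsilon/2}.$$
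*(b) Fix any tagging rule with $K$ tags, and any apprentice that knows only the distribution of $(s,a,k)$ and its own history. Its loss is at least $\frac14\lfloor(H-1)/(K+1)\rfloor$ for some finite MDP with two actions and some optimal deterministic expert.*

To compare the theorems, suppose that training is perfect and $K$ is a small constant fraction of $H$. Every schedule then loses $\Omega(\sqrt H)$ in the worst case, while the label reduction loses $O(1)$.

The idea is to use a Markov clock that never drifts but is set slightly wrong, namely $c_t=t+Z \bmod 2H$ for a single random offset $Z$. This clock has $2H$ readings. However, if the distribution of $Z$ is a trigonometric polynomial of low degree, the ideal policy for all of them can be recovered exactly from $K$ tags.

Let $n=\lfloor(K-1)/2\rfloor$, and let $v_k=2Hk/(2n+1)$ for $k=0,\dots,2n$. Let $b_0,\dots,b_n$ be proportional to $\sin\frac{(r+1)\pi}{n+2}$ for $r=0,\dots,n$, with $\sum_rb_r^2=1$. The Fejér–Korovkin kernel is
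$$J(u)=\Big|\sum_{r=0}^nb_re^{i\pi ru/H}\Big|^2=\sum_{|r|\le n}J_r\,e^{i\pi ru/H}.$$
Here $J_0=1$ and $J_{-r}=J_r$. With $b_{-1}=b_{n+1}=0$ we have $b_{r-1}+b_{r+1}=2b_r\cos\frac\pi{n+2}$, so $J_1=\sum_rb_rb_{r+1}=\cos\frac\pi{n+2}$. Define
$$w_k(t)=\frac{J(t-v_k)}{2n+1},\qquad\phi(u)=\frac1{2H}\sum_{|r|\le n}J_r^2\,e^{i\pi ru/H}.$$

**Lemma 6.** *The functions $w_k$ form a tagging rule, $\phi$ is a distribution on $\{-H+1,\dots,H\}$, and*
$$\sum_kw_k(t)\,\frac{J(c-v_k)}{2H}=\phi(c-t).\tag{8}$$
*If $Z$ has distribution $\phi$, then $2E|Z|\le9H/K$.*

*Proof.* The average of $e^{i\pi rv_k/H}$ over $k$ vanishes for $0<|r|\le2n$. Expanding $J$ therefore gives $\sum_kw_k(t)=1$ and (8). In particular $\phi\ge0$.

Since $n+1<2H$, summing over the $2H$ integers in a period gives $\sum_z\phi(z)=1$ and $E[\cos(\pi Z/H)]=J_1^2$. For $|z|\le H$ we have $1-\cos(\pi z/H)\ge2z^2/H^2$. Hence $E[Z^2]\le\frac{H^2}2\sin^2\frac\pi{n+2}$, and
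$$2E|Z|\le\frac{\sqrt2\,\pi H}{n+2}\le\frac{9H}K.\qquad\square$$

*Proof of Theorem 2.* (a) The apprentice draws $Z$ from $\phi$ once and runs the Markov clock $c_t=t+Z\bmod 2H$. Given the learned classifier $q$, it follows
$$\hat\pi(a\mid s,c)\;\propto\;\sum_kJ(c-v_k)\,q(a,k\mid s).$$

For each $k$, the numbers $J(c-v_k)/(2H)$ form a distribution over clock readings $c$. Take a training example and replace its tag by a reading drawn from this distribution. By (8), the resulting triple $(s,a,c)$ has distribution $x/H$. The same replacement applied to $q(\cdot\mid s)$ gives a distribution on $(a,c)$ whose conditional given $c$ is $\hat\pi$. So by Assumption 1, the data processing inequality and the chain rule, $\hat\pi$ satisfies the hypothesis of Lemma 2.

By Lemma 1, the ideal apprentice satisfies $T+Z\equiv H+Z'\pmod{2H}$, where $Z'$ also has distribution $\phi$. If $T<H$, then $H-T$ has the smallest absolute value in its residue class, so $H-T\le|Z|+|Z'|$. Thus $E[(H-T)_+]\le2E|Z|$, and Lemmas 2 and 6 give the bound.

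(b) Let $\ell=\lfloor(H-1)/(K+1)\rfloor$, which we may assume is positive, and let $t_i=H-i\ell$ for $i=1,\dots,K+1$. There is a vector $\rho\in\mathbb R^{K+1}$ with
$$\sum_i|\rho_i|=1,\qquad\sum_i\rho_iw_k(t_i)=0\quad\text{for all }k.\tag{9}$$
A corridor brings the agent to a state $s^*$ at time $t_i$ with probability $|\rho_i|$.

Let $f$ be the piecewise linear function with $f(0)=0$ and $f(i\ell)=\frac\ell2\operatorname{sgn}\rho_i$, constant after $(K+1)\ell$. Its slopes lie in $[-1,1]$. Two corridors, named $+1$ and $-1$, leave $s^*$. The $h$th state of corridor $\pm1$ has reward $\frac12\big(1\pm(f(h)-f(h-1))\big)$. At time $t_i$, corridor $\operatorname{sgn}\rho_i$ is then better by exactly $\ell/2$.

Consider two MDPs. In the first, action $a$ at $s^*$ leads to corridor $a$, and in the second it leads to corridor $-a$. In each, the expert chooses the better corridor and takes action $+1$ in all other states. By (9), each tag occurs at $s^*$ equally often with the two actions, so the distribution of $(s,a,k)$ is the same in both MDPs.

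The apprentice therefore acts at $s^*$ in the same way in both. Each action is wrong in exactly one of them, so its two losses sum to $\ell/2$, and one is at least $\ell/4$. $\square$

## References

[1] Pieter Abbeel and Andrew Ng. Apprenticeship learning via inverse reinforcement learning. In *Proceedings of the 21st International Conference on Machine Learning*, 2004.

[2] Umar Syed and Robert E. Schapire. A reduction from apprenticeship learning to classification. In *Advances in Neural Information Processing Systems 23*, 2010.

[3] Nived Rajaraman, Lin F. Yang, Jiantao Jiao, and Kannan Ramchandran. Toward the fundamental limits of imitation learning. In *Advances in Neural Information Processing Systems 33*, 2020.

[4] Dylan J. Foster, Adam Block, and Dipendra Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. In *Advances in Neural Information Processing Systems 37*, 2024.

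[5] Stéphane Ross and J. Andrew Bagnell. Efficient reductions for imitation learning. In *AISTATS*, 2010.

[6] Filippo Lazzati, Kyle Stachowicz, William Chen, Alberto Maria Metelli, Andrew Wagenmaker, and Sergey Levine. Why does action chunking improve behavioral cloning performance in robotic control? arXiv:2608.02547, 2026.

[7] Peter Carr. Randomization and the American put. *Review of Financial Studies*, 11:597–626, 1998.

[8] Bruno Bouchard, Nicole El Karoui, and Nizar Touzi. Maturity randomization for stochastic control problems. *Annals of Applied Probability*, 15(4):2575–2605, 2005.

[9] David Aldous and Larry Shepp. The least variable phase type distribution is Erlang. *Stochastic Models*, 3(3):467–473, 1987.

[10] Krishnendu Chatterjee and Rasmus Ibsen-Jensen. Strategy complexity of finite-horizon Markov decision processes and simple stochastic games. arXiv:1209.3617, 2012.

[11] Cyrus Derman and Ralph E. Strauch. A note on memoryless rules for controlling sequential control processes. *Annals of Mathematical Statistics*, 37:276–278, 1966.

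[12] Eitan Altman. *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

[13] P. P. Korovkin. *Linear Operators and Approximation Theory*. Hindustan Publishing, 1960.

[14] Allan Pinkus. *n-Widths in Approximation Theory*. Springer, 1985.

[15] Shun Kiyono, Sosuke Kobayashi, Jun Suzuki, and Kentaro Inui. SHAPE: Shifted absolute position embedding for transformers. In *Proceedings of EMNLP*, 2021.
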